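# No Method Solves Box Constrained Variational Inequalities with Smooth P-Functions in poly(n, 1/ε) Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** Regularized smoothing Newton methods converge globally on a box constrained variational inequality if its function is a $P_0$-function and its solution set is nonempty and bounded. We prove that this assumption permits no convergence rate with polynomial dependence on the dimension $n$ and the inverse tolerance $1/\varepsilon$. The result applies to every deterministic or randomized method that learns about the function through its values and derivatives. With $t=\min\{n,1/\varepsilon\}$ sufficiently large, such a method needs $t^{\Omega(\log t/\log\log t)}$ evaluations in the worst case to reach residual $\varepsilon$. The hard functions are infinitely differentiable, their derivatives up to any prescribed order are bounded by one, and their Jacobians are everywhere $P$-matrices.

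**Key Words** variational inequality problem, $P_0$-function, smoothing Newton method, oracle complexity, lower bound.

## 1 INTRODUCTION

Let $X\subseteq\mathbb R^n$ be a box, possibly unbounded, and let $F:\mathbb R^n\to\mathbb R^n$ be smooth. The box constrained variational inequality problem (BVIP) asks for $y^*\in X$ with
$$(y-y^*)^TF(y^*)\ge 0\quad\text{for all }y\in X. \tag{1.1}$$
Write $\Pi_X$ for the projection onto $X$. We call $y\in X$ an *$\varepsilon$-solution* if
$$\operatorname{res}(y):=\|y-\Pi_X(y-F(y))\|_\infty\le\varepsilon. \tag{1.2}$$

Much of the theory of this problem replaces monotonicity of $F$ by the weaker $P_0$ property. Facchinei and Kanzow [4] did so for regularization methods, and Sun [14] and H.-D. Qi [11] for regularized Newton methods. Zhou, Sun and Qi [15], building on [12], proposed a class of regularized squared smoothing Newton methods. These converge globally when $F$ is a $P_0$-function and the solution set is nonempty and bounded, and quadratically under further regularity conditions. With (1.2) as the stopping test, they solved most of the standard test problems in a few dozen iterations.

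Those global convergence theorems give no rate. For monotone Lipschitz problems on the unit cube, a number of evaluations polynomial in $n$ and $1/\varepsilon$ suffices [8]. This raises the question of whether some method has such a guarantee under the assumption of [15].

Earlier complexity results do not answer this question. Polynomial bounds are known for a smoothing Newton method on symmetric cone programs [3] and for variational inequalities under the Minty condition [1]. For sufficient linear complementarity problems, the bounds depend on a handicap that can be exponentially large [6, 7]. The NP-hardness of $P_0$ linear complementarity problems [6] concerns instances with no promise of a nonempty bounded solution set. The exponential lower bound of Hirsch, Papadimitriou and Vavasis [5] concerns unrestricted Lipschitz functions. The recent lower bounds for Tarski fixed points [2] are polylogarithmic in the grid size in each fixed dimension, and that problem can be solved in a number of queries polynomial in the dimension and the side length.

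We show that the answer is negative. By Theorem 4.1, finding an $\varepsilon$-solution takes
$$\exp\big(\Omega(\log^2t/\log\log t)\big),\qquad t=\min\{n,1/\varepsilon\},$$
evaluations when $t$ is large. This holds even if each evaluation returns all derivatives, and even for problems that satisfy the hypotheses of both the global and the local convergence theory of [15]. Neither an exponentially small tolerance nor an exponentially large Lipschitz constant is involved.

The closest earlier work concerns unique sink orientations of the discrete cube. Schurr and Szabó [13] proved an almost quadratic query lower bound, and a superpolynomial bound was recently obtained in [16]. From [16] we take the general strategy of repeatedly amplifying the difficulty of finding a point with few "certified" violated coordinates. That theorem does not imply ours. A method for (1.1) may query any point and sees real values, so the hard function must satisfy the $P_0$ inequality throughout its transition regions and must have no easily found approximate solutions there. We obtain these properties from *certified homotopies*, introduced below. Our final probabilistic argument, in which each round reveals only the next hidden random object, is of the kind used by Nemirovski [10].

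Section 2 contains the definitions. Section 3 constructs the functions, proves the $P_0$ property and bounds the derivatives. Section 4 proves the lower bound, and Section 5 lists what remains open.

Logarithms are natural. Inequalities between vectors are componentwise, $x_A$ is the subvector of $x$ indexed by $A$, and $\mathbf 1$ is a vector of ones. "Smooth" means $C^\infty$.

## 2 SOME PRELIMINARIES

**Definition 2.1** A function $F:\mathbb R^n\to\mathbb R^n$ is a *$P_0$-function* if for all $x\ne y$ there is an index $i$ with $x_i\neq y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. It is a *$P$-function* if this product can always be made positive.

The Jacobian of a continuously differentiable $P_0$-function on $\mathbb R^n$ has nonnegative principal minors [9]. After adding a positive multiple of the identity it is therefore a $P$-matrix.

**Definition 2.2** Let $p\ge1$ be an integer and let $X$ be a box containing $[-1,1]^n$. The class $\mathcal F_p(X)$ consists of the smooth $P$-functions $F$ on $\mathbb R^n$ such that

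(a) $F'(y)$ is a $P$-matrix for every $y$;

(b) $\big\|\frac{d^r}{d\theta^r}F(y+\theta\xi)\big\|_\infty\le1$ for all $y$, $\theta$, $\|\xi\|_\infty\le1$ and $1\le r\le p$;

(c) problem (1.1) has a solution, necessarily unique, and it lies in $[-2,2]^n$.

A *method* works in rounds. In each round it chooses finitely many points and receives the value and all derivatives of $F$ at each of them. Its choices may depend arbitrarily on earlier answers and on random numbers. Its output counts as a queried point.

We build $F$ from a map $s$ that plays the role of $-F$. It is useful to think of $s_i$ as a force on the coordinate $x_i$. Let $I$ be a finite index set and let $s:\mathbb R\times\mathbb R^I\to[-1,1]^I$. Its first argument $\sigma$ is called the *time*.

**Definition 2.3** The points $(\sigma,x)$ and $(\sigma',x')$ are *linked* if
$$(x_i'-x_i)\big(s_i(\sigma',x')-s_i(\sigma,x)\big)>0\quad\text{for every }i\text{ with }x_i\ne x_i'.$$

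This relation is symmetric. Linked points agree in each coordinate in which their forces agree.

**Definition 2.4** Let $v\in\{-1,1\}^I$. A *certified homotopy starting at $v$* is a pair of smooth maps $s:\mathbb R\times\mathbb R^I\to[-1,1]^I$ and $c:\mathbb R\times\mathbb R^I\to[0,1]^I$ with the following properties.

(H1) If $\sigma\le0$, then $s=v$ and $c=\mathbf 1$.

(H2) If $c_i(\sigma,x)>0$, then $s_i(\sigma,x)=v_i$.

(H3) If $(\sigma,x)$ and $(\sigma,x')$ are linked, then $x=x'$.

(H4) If $(\sigma,x)$ and $(\sigma',x')$ are linked and $\sigma\le\sigma'$, then $c(\sigma',x')\le c(\sigma,x)$.

Property (H3) says exactly that $-s(\sigma,\cdot)$ is a $P_0$-function. Property (H4) will let us use the certificates $c_i$ to control the time without destroying (H3).

Fix a smooth nondecreasing $h:\mathbb R\to[0,1]$ such that $h(z)=0$ exactly for $z\le0$, and $h(z)=1$ exactly for $z\ge1$. Put
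$$h_-(z)=h(2z),\qquad h_+(z)=h(2z-1),\qquad J(z)=\int_0^zh .$$
Then
$$h_+(z)>0\ \Longrightarrow\ h_-(z)=1,\qquad \max\{z-1,0\}\le J(z)\le\max\{z,0\}. \tag{2.1}$$

**Lemma 2.1** Let $I$ be partitioned into blocks, each with at least $\kappa\ge1$ elements. There is a smooth, componentwise nonincreasing $\Gamma:\mathbb R^I\to[0,1]$ such that, for $e\in[0,1]^I$:

(i) if $\Gamma(e)<1$, then every block contains at least $\kappa$ indices with $e_i>0$;

(ii) if every block contains at least $\kappa$ indices with $e_i=1$, then $\Gamma=0$ near $e$.

The Lipschitz constant of $\Gamma$ in the maximum norm is bounded by an absolute constant. Its partial derivatives of order $r$ are bounded by a constant depending only on $r$.

**Proof.** Let $\varphi(e)$ be the minimum, over the blocks, of the $\kappa$-th largest entry of $e$ in the block. This function is nondecreasing and $1$-Lipschitz in the maximum norm. Convolve it with a product of copies of a fixed smooth probability density supported in $[-1/8,1/8]$. The result $\tilde\varphi$ has the same two properties, and $|\tilde\varphi-\varphi|\le1/8$. Its partial derivatives of order $r\ge 1$ are bounded in terms of $r$ alone. Take $\Gamma=h(3/2-2\tilde\varphi)$. ∎

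## 3 A CLASS OF SMOOTH $P_0$-FUNCTIONS

Let $N$ be a large integer and set
$$d=\Big\lfloor\frac{\log N}{\log\log N}\Big\rfloor,\qquad M=12N,\qquad L=8(d+2)M,$$
$$\kappa_\ell=N^2\big(64(d+2)\big)^{d-\ell}\quad(0\le\ell\le d),\qquad R=L\kappa_0,\qquad \Lambda_j=j(M+7).$$
Take disjoint index sets $A_1,\dots,A_N$ of size $R$, called *registers*, and put $I_j=A_1\cup\dots\cup A_j$. For large $N$ we have $64(d+2)\le\log N$. Hence $\kappa_0\le N^3$ and $|I_N|\le N^6$. Divide each register into $\kappa_0$ fixed *groups* of $L$ indices.

The construction is indexed by a binary tree whose root has type $(d,N)$. A node of type $(\ell,j)$ is a leaf if $\ell=0$ or $j=1$. Otherwise it has two children: a *head* of type $(\ell-1,j-1)$ and a *tail* of type $(\ell,j-1)$. The nodes carry the following *data*.

- A leaf carries a key $k\in\{-1,1\}^{I_j}$.
- An internal node carries a key $k\in\{-1,1\}^{A_j}$, a pattern $u\in\{-1,1\}^{I_{j-1}}$, and labels $\lambda_i\in\{1,\dots,L\}$ for $i\in I_{j-1}$. Each label occurs exactly once in each group. The indices with a common label form a *block*.

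A node of type $(\ell,j)$ defines maps $s(\sigma,x)$ and $c(\sigma,x)$ for $x\in\mathbb R^{I_j}$. They depend on three parameters: a start $v\in\{-1,1\}^{I_j}$, a *budget* $\beta\in[0,M]$ and a *mask* $\mu\in[0,1]^{I_j}$.

The idea is as follows. A number $\tau$ measures the distance of $x_{A_j}$ from the key. When $\tau$ is large, only the head is visible. As $\tau$ decreases, the head returns to its constant start $u$, and then the blocks are handed to the tail one at a time. The force toward the key is switched on only when some block has few certified violations for the head. A method must therefore get through the head before it can see the tail. It can also keep blocks away from the tail by keeping $\tau$ positive, but it pays for them with violations.

**Construction 3.1**

*Leaves.* Use formula (3.5) below for all $i\in I_j$, with $\rho=1$.

*Internal nodes.* Proceed in four steps.

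**Step 1.** Put
$$\tau=(\Lambda_j-3)\,h\Big(\frac8R\sum_{i\in A_j}h(2-k_ix_i)-2\Big),\qquad \hat\tau=\tau-J(\tau-\sigma+2), \tag{3.1}$$
and, for $i\in I_{j-1}$ and $r=1,2,3$,
$$q_i^{(r)}=\big(1-h(\hat\tau-\lambda_i-r)\big)\big(1-h(\hat\tau-\beta-r)\big). \tag{3.2}$$

**Step 2.** Evaluate the two children at $x_{I_{j-1}}$ with the inputs below. Call the results $(s^H,c^H)$ and $(s^T,c^T)$.

| | time | start | budget | mask |
|---|---|---|---|---|
| head | $\hat\tau-M-4$ | $u$ | $M$ | $h_+(\mu_i)$ |
| tail | $\sigma-M-7$ | $v_{I_{j-1}}$ | $J(\beta-\tau)$ | $\mu_i\,(1-h(\tau-\lambda_i))$ |

**Step 3.** Let $\Gamma$ be the function of Lemma 2.1 for the blocks of this node and $\kappa=\kappa_\ell$. Put
$$e_i=1-\big(1-q_i^{(3)}\big)\Big(1-h_+(c_i^H)\,h_-(\mu_i)\,h(\ell+1-u_ix_i)\Big),\quad i\in I_{j-1}, \tag{3.3}$$
$$g=\Gamma(e),\qquad \rho=1-h(\sigma-\tau-2)(1-g). \tag{3.4}$$

**Step 4.** For $i\in A_j$ put
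$$s_i=(1-h_+(\sigma))v_i+h_+(\sigma)h_-(\rho)k_i,\qquad
c_i=\begin{cases}h_+(\rho)&\text{if }v_i=k_i,\\ 1-h_-(\sigma)&\text{if }v_i\ne k_i.\end{cases} \tag{3.5}$$
For $i\in I_{j-1}$ put
$$s_i=\big(1-q_i^{(2)}\big)s_i^H+q_i^{(2)}s_i^T,\qquad
c_i=\begin{cases}h_-(c_i^H)\big(1-q_i^{(3)}(1-c_i^T)\big)&\text{if }v_i=u_i,\\ q_i^{(1)}c_i^T&\text{if }v_i\ne u_i.\end{cases} \tag{3.6}$$

All these functions are smooth in $(\sigma,x,\beta,\mu)$. The number $\tau\ge0$ is nonincreasing in each $k_ix_i$. The number $\hat\tau$ is nondecreasing in $\tau$ and in $\sigma$, and (2.1) gives
$$\min\{\tau,\sigma-2\}\le\hat\tau\le\min\{\tau,\sigma-1\}. \tag{3.7}$$
Each $q_i^{(r)}$ is nonincreasing in $\hat\tau$, with
$$q_i^{(r)}=1\iff\hat\tau\le\min\{\lambda_i,\beta\}+r,\qquad q_i^{(r)}=0\iff\hat\tau\ge\min\{\lambda_i,\beta\}+r+1. \tag{3.8}$$
In particular,
$$\text{either the time of the head is}\le0,\ \text{or all }q_i^{(r)}\text{ vanish}. \tag{3.9}$$

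**Theorem 3.1** For all data and all fixed $v,\beta,\mu$, every node defines a certified homotopy starting at $v$.

**Proof.** At a leaf, $s$ and $c$ depend only on $\sigma$, and the claims follow from (2.1) and (3.5). Consider an internal node and assume the theorem for its children.

If $\sigma\le1$, then $\rho=1$, $\hat\tau\le0$, all $q_i^{(r)}$ equal $1$, and both children have negative time. So $s$ and $c$ do not depend on $x$, and $s_i=v_i$, $c_i=1$ on $I_{j-1}$. Together with (3.5) this gives (H1).

For $i\in A_j$, (H2) follows from (2.1). Let $i\in I_{j-1}$ and $c_i>0$. If $v_i\neq u_i$, then $q_i^{(1)}>0$ and $c_i^T>0$, so $q_i^{(2)}=1$ and $s_i=s_i^T=v_i$. If $v_i=u_i$, then $c_i^H>0$, so $s_i^H=v_i$. In addition, either $q_i^{(3)}<1$, which gives $q_i^{(2)}=0$, or $c_i^T>0$, which gives $s_i^T=v_i$. This proves (H2).

Now let $(\sigma,x)$ and $(\sigma',x')$ be linked. Primes denote values at the second point.

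*Claim 1. If $\hat\tau\le\hat\tau'$, then $(c^H)'\le c^H$ and $g'\ge g$, whatever the order of $\sigma$ and $\sigma'$.*

If the time of the head is nonpositive at the first point, then $c^H=\mathbf 1$. Otherwise $s=s^H$ on $I_{j-1}$ at both points, by (3.9). The two inputs of the head are then linked, and its parameters are the same at both. In either case $(c^H)'\le c^H$.

Next we show $e_i'\le e_i$. This is clear if $q_i^{(3)}=1$. Otherwise $q_i^{(2)}=0$ at both points, so $s_i=s_i^H$ at both. If $(c_i^H)'>0$, then also $c_i^H>0$. Both forces then equal $u_i$, and so $x_i=x_i'$. Thus the product of three factors in (3.3) does not increase. This is trivially true also when $(c_i^H)'=0$. Since $q_i^{(3)}$ does not increase either, $e_i'\le e_i$. Hence $g'\ge g$.

*Claim 2. If $1\le\sigma\le\sigma'$, then $\rho'\le\rho$ and $\hat\tau'\ge\hat\tau$. If moreover $\rho'=\rho$, then $x'_{A_j}=x_{A_j}$.*

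The forces on $A_j$ are $h_-(\rho)k$ and $h_-(\rho')k$. Suppose that $\rho'>\rho$. Linkedness gives $k_ix_i'\ge k_ix_i$ on $A_j$, so $\tau'\le\tau$. As $\rho<1$, we have $\sigma>\tau+2$, and (3.7) yields $\hat\tau'\le\tau'\le\tau=\hat\tau$. Claim 1, with the points interchanged, gives $g'\le g$. Also $h(\sigma'-\tau'-2)\ge h(\sigma-\tau-2)$. Then (3.4) gives $\rho'\le\rho$, a contradiction.

So $\rho'\le\rho$. Linkedness now gives $\tau'\ge\tau$, and hence $\hat\tau'\ge\hat\tau$. If $\rho'=\rho$, the forces on $A_j$ agree, and so do the coordinates.

*Proof of (H3).* Let $\sigma=\sigma'$. The case $\sigma\le1$ is clear, since $s$ is then constant in $x$. Otherwise Claim 2 applies in both directions and gives $x_{A_j}=x'_{A_j}$. So $\tau$, $\hat\tau$, the $q_i^{(r)}$, and the times and parameters of both children agree at the two points. If all $q_i^{(r)}$ vanish, apply (H3) for the head. If not, then $s^H=u$ at both points, and
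$$s_i'-s_i=q_i^{(2)}\big((s_i^T)'-s_i^T\big),\qquad i\in I_{j-1}. \tag{3.10}$$
The inputs of the tail are therefore linked, and (H3) for the tail applies.

*Proof of (H4).* Let $\sigma\le\sigma'$. The certificates of the form $1-h_-(\sigma)$ do not increase. If $\sigma\le1$, all other certificates equal $1$ at the first point. So assume $\sigma\ge1$. Claim 2 settles the indices in $A_j$. The two claims also show that $c^H$ and the $q_i^{(r)}$ do not increase. For $i\in I_{j-1}$ there are three cases.

Case 1: $\sigma\le M+7$. Then $c^T=\mathbf 1$ at the first point, so $c_i$ equals $h_-(c_i^H)$ or $q_i^{(1)}$. At the second point, $c_i'$ is at most the corresponding primed quantity.

Case 2: $\hat\tau>M+4$. All $q_i^{(r)}$ vanish at both points, so $c_i$ is given by $h_-(c_i^H)$ at both or by $0$ at both.

Case 3: $\sigma>M+7$ and $\hat\tau\le M+4$. By (3.7), $\tau=\hat\tau$, and thus $\sigma\ge\tau+3$. Hence $\rho=g\le g'\le\rho'$. Claim 2 gives $\rho=\rho'$ and $x_{A_j}=x'_{A_j}$, so $\hat\tau'=\tau'=\tau$. The $q_i^{(r)}$ and the parameters of the tail therefore agree at the two points, and $s^H=u$, $c^H=\mathbf 1$ at both. Identity (3.10) holds again, so the inputs of the tail are linked. Thus $(c^T)'\le c^T$, and (3.6) gives $c_i'\le c_i$. ∎

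We call $\sigma\ge\Lambda_j$ a *final time* for a node of type $(\ell,j)$. At such a time $\hat\tau=\tau$, $\rho=g$, and the tail is also at a final time. Induction shows that, at final times,

- $s$ depends on neither $\sigma$ nor $v$;
- $c_i$ does not depend on $\sigma$, and depends on $v$ only through $v_i$.

Write $c_i^\varsigma$ for the final certificate when $v_i=\varsigma\in\{-1,1\}$. By (H2),
$$c_i^\varsigma>0\ \Longrightarrow\ s_i=\varsigma. \tag{3.11}$$
Let $S(x)$ be the force of the root at time $\Lambda_N$, with $\beta=M$ and $\mu=\mathbf 1$. By Theorem 3.1, $-S$ is a $P_0$-function.

The tree has superpolynomial size. The derivatives of $S$ are nevertheless polynomially bounded, because of (3.9).

**Proposition 3.1** For each $r\ge1$ there is a constant $C_r$ such that, for all large $N$, all data, all $x$ and all $\|\xi\|_\infty\le1$,
$$\Big\|\frac{d^r}{d\theta^r}S(x+\theta\xi)\Big\|_\infty\le N^{C_r}.$$

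**Proof.** Computing $S(x+\theta\xi)$ evaluates each node once, so all quantities in the tree are functions of $\theta$. We bound the derivatives of all of them by induction on $r$. Write $\partial=d^r/d\theta^r$, and let $C\ge1$ denote absolute constants.

Each formula of Construction 3.1 has polynomially many arguments, and its partial derivatives of orders $1,\dots,r$ are polynomially bounded in $N$. By the chain rule, the $r$-th derivative of its value is its gradient applied to the $r$-th derivatives of its arguments, plus a remainder involving only lower derivatives. By induction, all these remainders are bounded by some $E=N^{O_r(1)}$. We absorb into $E$ the terms coming directly from $x+\theta\xi$, including $|\partial\tau|$.

First go down the tree. Since $0\le J'\le1$, the bounds on $|\partial\sigma|$ and $|\partial\beta|$ grow by at most $CE$ from a node to a child. The bound on $\|\partial\mu\|_\infty$ grows by at most $CE$ on passing to a tail. On passing to a head it is also multiplied by $C$. A path from the root has at most $N$ steps, of which at most $d$ lead to a head, and $C^d\le N$ for large $N$. Hence the $r$-th derivatives of all $\sigma,\beta,\mu,\tau,\hat\tau$ and of all the weights (3.2) are bounded by some $E_1=N^{O_r(1)}$ with $E_1\ge E$.

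Now go up the tree at a fixed $\theta$. Let $\gamma=\max\{\|\partial s\|_\infty,\|\partial c\|_\infty\}$ at a node, and let $\gamma^H,\gamma^T$ be the values at its children. At a leaf, $\gamma\le CE_1$. At an internal node use (3.9).

If the time of the head is nonpositive, all partial derivatives of its outputs vanish there, by (H1) and smoothness. The outputs of the tail enter only through (3.6), componentwise and with coefficients in $[0,1]$. Thus
$$\gamma\le\gamma^T+CE_1.$$
Otherwise all the weights (3.2) vanish, and with them the coefficients of $\partial s^T$ and $\partial c^T$. The Lipschitz bound of Lemma 2.1 then gives
$$\gamma\le C\gamma^H+CE_1.$$
It follows that $\gamma\le NC^{d+1}E_1$ at every node. ∎

## 4 COMPLEXITY RESULTS

From now on the data are random. All keys, patterns and labelings of groups are chosen uniformly and independently. Order the nodes recursively: first the subtree of the head, then the node itself, then the subtree of the tail.

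For a leaf $\omega$ in the subtree of a node, define the *truncation* $s^{[\omega]}(x,\beta,\mu)$ of the final force of that node as follows.

- If the node is $\omega$, the truncation is its key.
- If $\omega$ lies in the subtree of the head, the truncation is $0$ on $A_j$. On $I_{j-1}$ it is the truncation for the head, with the budget and mask of Step 2.
- If $\omega$ lies in the subtree of the tail, use the formulas for the final force with $s^T$ replaced by its truncation.

The truncation is smooth. It depends only on the data of $\omega$ and of the nodes preceding $\omega$.

**Definition 4.1** Consider a node of type $(\ell,j)$ at a final time. An index $i\in I_j$ is a *violation with sign $\varsigma$* if
$$c_i^\varsigma=1,\qquad \mu_i>0,\qquad \varsigma x_i\le\ell+1.$$
The pair $(\beta,\mu)$ is *admissible* if each register in $I_j$ contains at most
$$R/8-(\ell M+\beta+4j)\kappa_0$$
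indices with $\mu_i<1$.

By (3.11), a violation has only one sign. At the root, $(M,\mathbf 1)$ is admissible, because $R/8=(d+2)M\kappa_0$. Put $\delta=(L+1)e^{-N^2/4}$.

**Lemma 4.1** Fix a node of type $(\ell,j)$, a leaf $\omega$ in its subtree, and the data of all nodes preceding $\omega$. Fix $x$ and an admissible $(\beta,\mu)$. With probability at least $1-j\delta$, both of the following hold at a final time:

(i) $s=s^{[\omega]}$ in a neighborhood of $(x,\beta,\mu)$;

(ii) there are at least $(\beta-6j)\kappa_\ell$ violations.

**Proof.** We use induction on $j$. Note that $R/8\ge M\kappa_\ell$. For a uniformly random key on a register, Hoeffding's inequality gives
$$\#\{i:k_ix_i\le0\}\ge 7R/16 \tag{4.1}$$
except with probability at most $e^{-R/128}\le e^{-N^2/4}$.

If the node is the leaf $\omega$, then (i) is trivial. Apply (4.1) to $A_1$. Since $c_i^{k_i}=1$, there are at least $7R/16-R/8\ge M\kappa_\ell$ violations. For an internal node we distinguish two cases.

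*Case 1: $\omega$ lies in the subtree of the head.* The data $(k,u,\lambda)$ of the node are still random, and they are independent of the data in that subtree. The budget and mask of the head are admissible. By induction, except with probability $(j-1)\delta$, the head at its final time satisfies (i) and has a set $V$ of violations with
$$|V|\ge(M-6N)\kappa_{\ell-1}=M\kappa_{\ell-1}/2.$$
Fix data for the head with these properties, and let $\varsigma_i$ be the sign of $i\in V$.

Assume that (4.1) holds on $A_j$. The argument of the outer $h$ in (3.1) is then at least $3/2$, so $\tau=\Lambda_j-3$ near $x$. Consequently all $q_i^{(r)}$ vanish near $x$, and the head is at the final time $\Lambda_{j-1}$.

In a given block, count the indices $i\in V$ with $u_i=\varsigma_i$. Each group contributes an independent Bernoulli variable to this count. Its mean is
$$\frac{|V|}{2L}\ge\frac{\kappa_{\ell-1}}{32(d+2)}=2\kappa_\ell .$$
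By Chernoff's inequality, all $L$ counts are at least $\kappa_\ell$, except with probability $Le^{-\kappa_\ell/4}\le Le^{-N^2/4}$.

Every counted index has $c_i^H=1$, $h_+(\mu_i)>0$ and $u_ix_i\le\ell$, so $e_i=1$. By Lemma 2.1(ii), $g=0$ near $(x,\beta,\mu)$, and the force on $A_j$ vanishes there. This proves (i). By (3.6), every counted index is also a violation of the node. There are at least $L\kappa_\ell$ of them, which proves (ii). The total failure probability is at most $j\delta$.

*Case 2: $\omega$ lies in the subtree of the tail.* Now $\tau$, $g$ and the parameters $(\beta^T,\mu^T)$ of the tail are determined by the fixed data.

If $\tau\ge\beta+4$, then all $q_i^{(2)}$ vanish nearby, and (i) holds. Suppose that $\tau<\beta+4$. The mask is lowered only on blocks with label less than $\tau$, hence on at most $\tau\kappa_0$ indices of each register. By (2.1),
$$\tau+\beta^T\le\max\{\beta,\tau\}\le\beta+4 .$$
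So $(\beta^T,\mu^T)$ is admissible for the tail. Except with probability $(j-1)\delta$, the tail satisfies (i) and (ii), and then the node satisfies (i).

It remains to count violations. Suppose first that $g=1$ and $\tau>0$. By (3.1), more than $R/4$ indices of $A_j$ have $k_ix_i<2\le\ell+1$. At least $R/8$ of them have $\mu_i=1$, and all have $c_i^{k_i}=1$. This gives (ii).

Otherwise $g<1$ or $\tau=0$. Consider the blocks with label at most $\tau-4$. There are at least $\min\{L,\tau-5\}$ of them, and $q_i^{(3)}=0$ on each. If there is such a block, then $g<1$, so by Lemma 2.1(i) it contains $\kappa_\ell$ indices with
$$h_+(c_i^H)\,h_-(\mu_i)\,h(\ell+1-u_ix_i)>0 .$$
By (2.1) and (3.6), these are violations with sign $u_i$. If $\tau>\beta$, they number at least $(\beta-5)\kappa_\ell$ in all, and (ii) holds.

Finally let $\tau\le\beta$. A violation $i$ of the tail has $\mu_i^T>0$, so $\mu_i>0$ and $\lambda_i>\tau-1$. Thus $i$ lies in none of the blocks just counted, and $q_i^{(1)}=1$. The time of the head is negative, so $c_i^H=1$. Both alternatives in (3.6) then show that $i$ is a violation of the node. Since $\beta^T\ge\beta-\tau-1$, the number of violations is at least
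$$(\tau-5)\kappa_\ell+\big(\beta-\tau-1-6(j-1)\big)\kappa_\ell=(\beta-6j)\kappa_\ell .\qquad∎$$

**Theorem 4.1** For every integer $p\ge1$ there are constants $\alpha>0$ and $t_0$ with the following property. Let $t=\min\{n,1/\varepsilon\}\ge t_0$, and let $X$ be a box containing $[-1,1]^n$. There is a probability distribution on finitely many members of $\mathcal F_p(X)$ on which every method that runs for at most
$$t^{\,\alpha\log t/\log\log t}$$
rounds, with at most $\exp(t^\alpha)$ points in each round, queries an $\varepsilon$-solution with probability at most $\exp(-t^\alpha)$.

**Proof.** Let $C\ge1$ be an upper bound for $C_1,\dots,C_p$ in Proposition 3.1. Set
$$B=C+p+1,\qquad N=\lfloor t^{1/(B+6)}\rfloor,\qquad \eta=N^{-B},\qquad D=d+2 .$$
For large $t$ we have $|I_N|\le n$, $D\le N$ and $\varepsilon<\eta/2\le1/D$. Extend $S$ to $\mathbb R^n$ by giving the additional coordinates zero force, and define
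$$F(y)=\eta\big(\tfrac12y-S(Dy)\big). \tag{4.2}$$

We first check that $F\in\mathcal F_p(X)$. Since $-S$ is a $P_0$-function, $F$ is a $P$-function and $F'$ is everywhere a $P$-matrix. Its derivatives in Definition 2.2(b) are at most $\eta(\frac12+D^pN^C)\le1$. The continuous map
$$y\mapsto\Pi_X\big(y-(2/\eta)F(y)\big)=\Pi_X\big(2S(Dy)\big)$$
takes $X\cap[-2,2]^n$ into itself. By Brouwer's theorem it has a fixed point, and this point solves (1.1).

Next let $y\in X$, and suppose that the root has a violation $i$ with sign $\varsigma$ at $x=Dy$. Then $S_i(x)=\varsigma$ by (3.11), and $\varsigma y_i\le1-1/D$. Hence $\varsigma F_i(y)\le-\eta/2$. Since $X\supseteq[-1,1]^n$,
$$\operatorname{res}(y)\ge\min\{\eta/2,1/D\}>\varepsilon. \tag{4.3}$$

Let $\omega_1,\dots,\omega_K$ be the leaves in order. By Pascal's rule, the subtree of a node of type $(\ell,j)$ has at least $\binom{j-1}{\ell}$ leaves. For large $N$, therefore,
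$$2^N\ge K\ge\binom{N-1}{d}\ge N^{d/2}. \tag{4.4}$$

Fix a deterministic method that uses at most $2^N$ points in each round. Consider a modified run in which round $r\le K$ is answered using (4.2), with $S$ replaced by its truncation at $\omega_r$. In this run, the points of round $r$ depend only on data of nodes preceding $\omega_r$. Condition on those data and apply Lemma 4.1 at the root to each of these points.

A union bound shows that, except with probability at most $K2^NN\delta\le e^{-N}$, two things hold at every point queried in the $K$ rounds. First, $F$ agrees near that point with the function used to answer. Second, the root has at least $(M-6N)\kappa_d>0$ violations there.

On this event the true run coincides with the modified run, by induction on the rounds. By (4.3), no queried point is an $\varepsilon$-solution. For a randomized method, condition on its random numbers. The theorem now follows from (4.4) and the definitions of $N$ and $d$, with $\alpha$ sufficiently small. ∎

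**Corollary 4.1** Let $p\ge1$ and $C,a,b>0$. No method has the following guarantee: for all $n$ and $m$ and all $F\in\mathcal F_p([-1,1]^n)$, after $m$ evaluations it has, with probability at least $1/2$, a feasible point of residual at most $Cn^am^{-b}$.

**Proof.** Such a method would find a $(1/n)$-solution with polynomially many evaluations. This contradicts Theorem 4.1 for large $n$. ∎

**Remark.** Theorem 4.1 covers the cube and systems of equations ($X=\mathbb R^n$). After a translation it also covers nonlinear complementarity problems ($X=[-1,\infty)^n$).

**Remark.** The hard problems satisfy Assumption 3.1 of [15], and their solutions are R-regular because $F'$ is a $P$-matrix. An iteration of the methods in [15] uses only $F$ and $F'$, and the trial points of its line search are known as soon as the direction is. If at most $\exp(t^\alpha)$ trial steps are allowed, an iteration thus amounts to one round. Theorem 4.1 then bounds the number of iterations from below for every smoothing function, every rule for updating the parameters, and both the monotone and the nonmonotone line search. Adding gradient steps or higher order steps does not avoid the bound.

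## 5 CONCLUSIONS

The $P_0$ property, with a nonempty bounded solution set, suffices for global convergence. We have shown that it does not suffice for an evaluation bound polynomial in $n$ and $1/\varepsilon$, even for smooth problems with a unique regular solution. In this respect $P$-functions differ from monotone functions. A general polynomial bound for the methods of [15] must use some further structure or condition number.

The result is asymptotic and concerns the worst case, so it does not conflict with the good performance reported in [15]. It says nothing about affine functions, which a single evaluation of $F$ and $F'$ determines. Our lower bound is quasi-polynomial, and we have not proved a matching upper bound. We do not know whether the true complexity at inverse polynomial accuracy is quasi-polynomial or exponential in a power of $n$.
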